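# Diffusion Models Learn Exactly the Coarse-to-Fine Computable Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models attain minimax rates on a growing list of distribution classes, each treated by its own approximation of the score. We characterize their sample complexity on every class of distributions on a cube. The governing quantity is the size of the smallest circuit that generates the distribution digit by digit, starting from the most significant digits. If this size grows as $\varepsilon^{-a}$ at Wasserstein accuracy $\varepsilon$, then the best rate $n^{-r}$ of score matching satisfies $|1/r-a|\le K$. Here $K$ is an absolute constant, while $a$ can be as large as the dimension $d$.

The proof rests on two facts. Every diffusion sampler with a bounded noise predictor is close to such a circuit, however it was trained. Conversely, penalized score matching competes with all such circuits in the Wasserstein distance, for every data distribution.

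It follows that diffusion models suffer the curse of dimensionality on deep generator classes if and only if exponentially hard weak one-way functions exist. If subset sum is exponentially hard, they suffer it already on smooth additive generators, which can be estimated at a dimension-free rate.

## 1 Introduction

A diffusion model perturbs the data with Gaussian noise and fits a neural network to the score of the perturbed distribution. A stochastic differential equation (SDE) driven by this network then turns noise into new samples (Ho et al., 2020; Song et al., 2021). Oko, Akiyama and Suzuki (2023) proved that this procedure is nearly minimax optimal for Besov densities. Their proof expands the density in B-splines and diffuses each of them, so it relies on one particular description of the data. The general form of their question remains:

*Which property of a class of distributions decides how many samples a diffusion model needs, and is that number always close to the minimax one?*

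**Rates for particular classes.** Later work covers manifolds (Tang & Yang, 2024; Azangulov et al., 2024; Fu et al., 2026), unbounded supports (Stéphanovitch et al., 2025), intrinsically low-dimensional measures (Chakraborty et al., 2026), and factorizable densities (Kwon et al., 2025; Fan et al., 2025). These results give sufficient conditions for a fast rate. They do not say what is necessary. Fan et al. (2025) raise the question whether diffusion models exploit compositional structure in general. For compositional generators, adversarial estimators do (Chae, 2022).

**Hardness of the score.** Scores can be hard to estimate, both computationally (Song, 2024) and statistically (arXiv:2612.27425). This does not bound the error of the generated distribution from below, since an inaccurate score may still generate well. The closest work is that of Montanari & Vu (2025). Under conjectured information-computation gaps in growing dimension, they prove that some nearly loss-optimal efficient drifts sample badly, and that all sufficiently Lipschitz ones do under a further optimality condition. They also reduce denoising to sampling when the whole path law is accurate. Our structure theorem needs no optimality, no Lipschitz condition and no accuracy of paths.

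### 1.1 Our contributions

We measure a distribution by its *coarse-to-fine complexity*: the size of a circuit that, given a dyadic cube, returns the conditional probabilities of its subcubes.

(i) We show that the output of any score network of size $S$ has coarse-to-fine complexity at most $S\varepsilon^{-K}$, up to logarithmic factors (Theorem 3.1). The network only has to satisfy a sup-norm bound of the kind imposed by Oko et al. (2023).

(ii) We prove an oracle inequality with the Wasserstein distance $W_1$ on both sides, for every distribution on the cube (Theorem 4.1). From about $S\varepsilon^{-K}$ samples, score matching generates nearly as well as the best network of size $S$ (Corollary 4.2).

(iii) We deduce that, on every class, the sample complexity of diffusion modeling has the same exponent as the coarse-to-fine complexity, up to an absolute additive constant (Theorem 5.2).

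(iv) We show, under exponential hardness assumptions, that diffusion models are far from minimax optimal on additive and deep generator classes. For the deep class, the assumption is also necessary for the curse of dimensionality (Theorems 6.3 and 6.4).

Results (i)–(iii) are unconditional.

### 1.2 Other related works

That diffusion proceeds from coarse to fine is a familiar heuristic (Rissanen et al., 2023; Dieleman, 2024). Oko et al. (2023) use one quantitative form of it for their upper bound: a path moves little once the noise is small. We use the same fact for a converse.

Our complexity is a geometric version of the computable distributions of Levin (1986). Ben-David et al. (1992) separated these from samplable distributions using one-way functions, and Lin et al. (2021) proved related limits for autoregressive models. Section 6 adapts this idea, together with the hashing argument of Impagliazzo & Luby (1989).

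Section 3 combines the probabilistic parametrix (Bally & Kohatsu-Higa, 2015) with a stochastic mesh (Broadie & Glasserman, 2004). Section 4 compares a loss minimizer with a slightly larger network, as Błasiok et al. (2024) do for multicalibration.

## 2 Preliminaries

The data $x_1,\dots,x_n$ are i.i.d. from a distribution $p$ on $[-1,1]^d$. We write $\Omega=[-2,2)^d$, and $|\cdot|$ is the Euclidean norm. The map $\mathrm{clip}_A$ projects each coordinate onto $[-A,A]$.

**Diffusion modeling.** Put $m_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. For a distribution $q$, let $q_t$ be the density of $m_tX+\sigma_t\zeta$, where $X\sim q$ and $\zeta\sim\mathcal N(0,I_d)$ are independent. Given a field $s$, the sampler solves

$$
d\hat Y_u=\big(\hat Y_u+2s(\hat Y_u,\overline T-u)\big)\,du+\sqrt2\,dB_u,\qquad \hat Y_0\sim\mathcal N(0,I_d).
$$

It returns $\hat Y:=\hat Y_{\overline T-\underline T}$, reset to $0$ if this point lies outside $\Omega$. We denote the law of the output by $Q_s$.

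**Class of neural networks.** We use ReLU networks in finite precision.

**Definition 2.1.** An $\ell$-bit number is a multiple of $2^{-\ell}$ in $[-2^\ell,2^\ell]$. A *network* is a directed acyclic graph in which each unit applies ReLU or the identity to an affine function of earlier units. The coefficients are $\ell$-bit numbers. The inputs and the value of each unit are rounded to the nearest $\ell$-bit number. The *size* $|\phi|$ is the number of nonzero coefficients.

A network $\phi:\mathbb R^{d+1}\to\mathbb R^d$ defines the score

$$
s_\phi(x,t)=\mathrm{clip}_A(\phi(x,t))/\sigma_t. \tag{1}
$$

Oko et al. (2023) impose the same bound, with $A\asymp\sqrt{\log n}$. The SDE then has a unique weak solution by Girsanov's theorem.

Circuits below are Boolean, non-uniform and of fan-in two. We use three elementary facts.

- A network of size $S$ is evaluated by a circuit with $(S+d)\ell^{O(1)}$ gates.
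- A circuit with $G$ gates acting on the digits of $O(d)$ numbers is a network of size $O(G+d\ell)$. Digits are extracted exactly by $\mathbb 1[x\ge\theta]=\mathrm{ReLU}(1-2^\ell\mathrm{ReLU}(\theta-x))$.
- Networks of size at most $S$ compute at most $\exp(O((S+d)(\ell+\log(S+d))))$ functions.

**Score matching.** Define the denoising loss and the score error by

$$
L_q(s)=\int_{\underline T}^{\overline T}\mathbb E\Big|s(m_tX+\sigma_t\zeta,t)+\frac{\zeta}{\sigma_t}\Big|^2dt,\qquad
\mathcal E_q(s)=\int_{\underline T}^{\overline T}\mathbb E_{q_t}|s-\nabla\log q_t|^2\,dt .
$$

Their difference does not depend on $s$ (Vincent, 2011). With $P_n$ the empirical measure, the estimator is

$$
\hat\phi\in\operatorname*{argmin}_{|\phi|\le S}\ L_{P_n}(s_\phi)+\kappa|\phi|,\qquad \hat p=Q_{s_{\hat\phi}}. \tag{2}
$$

Here $S\le\infty$ and $\kappa\ge0$, so both size constraints and penalties are allowed.

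**Coarse-to-fine complexity.** The cubes of level $j$ are the $2^{jd}$ half-open cubes obtained by bisecting $\Omega$ $j$ times in every coordinate.

**Definition 2.2.** A *coarse-to-fine model* of depth $J$ is a circuit that maps each cube of level less than $J$ to a probability vector, written in binary, on its $2^d$ children. It generates a point by descending from $\Omega$ with these probabilities and returning the center of the last cube. We identify a model with its law. The complexity $\mathsf C(p,\varepsilon)$ is the least number of gates, counted as at least one, in a model $q$ with $W_1(p,q)\le\varepsilon$.

Below level $J$, a model is understood to descend deterministically toward its output point. For a class $\mathcal P$, set

$$
a(\mathcal P)=\limsup_{\varepsilon\to0}\frac{\log\sup_{p\in\mathcal P}\mathsf C(p,\varepsilon)}{\log(1/\varepsilon)} .
$$

A lookup table shows that $a(\mathcal P)\le d$.

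### 2.1 Assumptions

Our only assumptions concern the tuning. Throughout, $0<\varepsilon\le\frac12$, $0<\underline T\le1$, $\overline T\ge2$, and $A\ge1$ is an integer.

**Assumption 2.3.** $A\ge2\sqrt{\log(1/\varepsilon)}$, $\ \overline T\ge\log(1/\varepsilon)$, and $\ell\ge4\log_2\big(dA\overline T/(\varepsilon\underline T)\big)$.

Let $\Lambda$ be the maximum of $d$, $A$, $\ell$, $\overline T$, $\log(1/\underline T)$, $\log(1/\varepsilon)$ and, when there is a sample, $\log n$. For fixed $d$ and the usual tunings, $\Lambda$ is polylogarithmic.

The letters $K$ and $C$ denote absolute constants that may change from line to line. The notation $\tilde O(\cdot)$ hides a factor $\Lambda^K$. We write $X\preceq Y$ if $X\le\varepsilon^{-K}\Lambda^{Kd}Y$, and call $X$ *moderate* if $X\preceq1$.

## 3 Approximation of the generated distribution

We first describe what a score network can generate. The network need not be close to the score of any distribution.

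**Theorem 3.1.** Every network $\phi$ satisfies

$$
\mathsf C(Q_{s_\phi},\varepsilon)\le(1+|\phi|)\,\varepsilon^{-K}\Lambda^{Kd}.
$$

The exponent of $\varepsilon$ does not depend on $d$. Appendix A contains the proof.

### 3.1 Proof overview

**The sampler has a short memory.** We have to compute the mass of a given cube, which can be as small as $\varepsilon^d$. Simulating the sampler until it hits the cube would take too long.

The bound (1) has two consequences. A path that ends in the cube is within $\tilde O(\sigma)$ of it at every noise level $\sigma$. Moreover, the noise blurs positions that differ by much less than $\sigma/A$. Given the endpoint, only $\Lambda^{O(d)}$ cells therefore matter at each noise level.

**A local mesh.** Refining those cells to relative accuracy $\varepsilon$ would again cost $\varepsilon^{-d}$. Instead we place the same random pattern of points in every cell and propagate weights between consecutive noise levels. The Monte Carlo errors add up in $L^1$, because Markov kernels are contractions. A circuit stores the patterns and evaluates only the part of the mesh near the requested cube.

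## 4 Generalization of the score network

The converse holds in an agnostic form.

**Theorem 4.1.** Suppose that Assumption 2.3 holds and $\underline T\le\varepsilon^2$. Let $G\ge1$ and $n\ge G\varepsilon^{-K}\Lambda^{Kd}$. There is a $\kappa$, depending only on $G,\varepsilon,d,\Lambda$, such that the estimator (2) with $S=\infty$ satisfies, for every $p$ on $[-1,1]^d$,

$$
\mathbb E\,W_1(p,\hat p)\le\Lambda^K\Big(\varepsilon+\inf_qW_1(p,q)\Big).
$$

The infimum is over coarse-to-fine models with at most $G$ gates.

By Theorem 3.1, every sampler of size $G$ is within $\varepsilon$ of a model of size $\preceq G$. This gives the following.

**Corollary 4.2.** With a larger absolute constant $K$, Theorem 4.1 holds with the infimum replaced by $\inf_{|\phi|\le G}W_1(p,Q_{s_\phi})$.

Thus score matching competes with every other way of choosing a network of size $G$, including direct minimization of the Wasserstein error with $p$ known.

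**Avoiding a square root.** An argument through the excess loss and Girsanov's theorem gives at best the square root of $W_1(p,q)$. We use first-order optimality instead. Move the fitted score toward the score of $q$ by at most $\varepsilon$ in each coordinate. Under $q$, this gains about $\varepsilon$ times the $L^1$ distance between the two scores. Replacing $q$ by $p$ alters the gain by only $\tilde O(\varepsilon)W_1(p,q)$. A minimizer leaves almost nothing to gain, so the $L^1$ distance is $\tilde O(\varepsilon+W_1(p,q))$. A gradient estimate then converts this into a $W_1$ bound. Appendix B gives the details.

## 5 Estimation error analysis

### 5.1 Large networks do not help

Theorem 3.1 says little about very large networks. These, however, memorize the sample when trained by (2).

**Theorem 5.1.** Under Assumption 2.3, for all $S$ and $\kappa$, every sample and every minimizer in (2),

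$$
\mathsf C(\hat p,\Lambda^K\varepsilon)\le n\,\varepsilon^{-K}\Lambda^{Kd}.
$$

### 5.2 Estimation rates in $W_1$

Fix $d$. Let $r(\mathcal P)$ be the supremum of the exponents $r$ for which the estimator (2) achieves

$$
\sup_{p\in\mathcal P}\mathbb E\,W_1(p,\hat p)=O(n^{-r})
$$

with some sequence of tunings. The tunings may depend on $\mathcal P$. We require only Assumption 2.3 at $\varepsilon=1/n$, and $\Lambda=n^{o(1)}$. In particular, the network size is unrestricted.

**Theorem 5.2.** There is an absolute constant $K$ such that, for every $d$ and every nonempty class $\mathcal P$ of distributions on $[-1,1]^d$,

$$
\Big|\frac1{r(\mathcal P)}-a(\mathcal P)\Big|\le K .
$$

Moreover, suppose that an arbitrary training method returns networks of size at most $n^\lambda$, with $\Lambda=n^{o(1)}$, and achieves the rate $n^{-r}$ on $\mathcal P$. Then $a(\mathcal P)\le\lambda/r+K$.

Both theorems are proved in Appendix C. On a family of classes indexed by $d$, diffusion models therefore have an exponent bounded away from zero exactly when $a$ stays bounded.

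**Remark 5.3.** The second statement allows any loss, weighting and optimizer. It allows weight sharing if each use of a weight is counted. It also covers the real-valued networks of Oko et al. (2023) for the constant noise schedule, with or without switching in time. Their depths and the logarithms of their weights are polylogarithmic. Polylogarithmic precision therefore reproduces their drifts closely enough that, by Girsanov's theorem, the output changes by less than any power of $1/n$.

## 6 Error analysis with structured generators

We now let $p$ be the law of $g(U)$, where $U$ is uniform on $[0,1]^d$ and $g:[0,1]^d\to[-1,1]^d$. Let $\alpha,\beta,k$ be positive integers with $k\le d$.

- The *interaction class* $\mathcal A_d^{k,\beta}$ has $g(u)=\sum_{|I|=k}g_I(u_I)$, with each coordinate of each $g_I$ in the unit ball of $C^\beta([0,1]^k)$. For $k=1$, this is the additive model $g_1(U_1)+\dots+g_d(U_d)$.
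- The *deep class* $\mathcal G_d^\alpha$ has $g$ $1$-Lipschitz. For every $\varepsilon$, the map $g$ is uniformly within $\varepsilon$ of a network whose size and precision are at most $\varepsilon^{-1/\alpha}$.

A circuit *inverts* $f$ at $y$ if it maps $f(y)$ to some preimage of $f(y)$. Probabilities below refer to uniform $y\in\{0,1\}^m$.

**Assumption 6.1 (order $k$).** There is a $\delta>0$ such that the following holds for infinitely many $m$. Some polynomial $f:\{0,1\}^m\to\mathbb Z$ of degree at most $k$, with integer coefficients smaller than $4^m$ in absolute value, is inverted with probability at most $1/2$ by every circuit of size $2^{\delta m}$.

For $k=1$, this is exponential hardness of the subset sum function (Impagliazzo & Naor, 1996) against circuits that may depend on its weights. For general $k$, it holds if some equally hard map $\{0,1\}^m\to\{0,1\}^m$ has output bits $f_i$ depending on $k$ input bits each: take $f=\sum_i2^if_i$. Goldreich (2000) proposed candidates of this form.

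**Assumption 6.2 (exponentially hard weak one-way functions).** There is a $\delta>0$ such that the following holds for every $\gamma>0$ and infinitely many $m$. Some $f:\{0,1\}^m\to\{0,1\}^m$ has a circuit of size $2^{\gamma m}$, and every circuit of size $2^{\delta m}$ fails to invert it with probability at least $2^{-\gamma m}$.

**Theorem 6.3.** The minimax $W_1$ risk over $\mathcal A_d^{k,\beta}$ is $O(n^{-\beta/(2\beta+k)})$. Under Assumption 6.1 of order $k$, we have $a(\mathcal A_d^{k,\beta})\ge\delta d/(\beta+4)$. Hence, for all large $d$,

$$
r(\mathcal A_d^{k,\beta})\le\frac{2(\beta+4)}{\delta d}.
$$

**Theorem 6.4.** The minimax $W_1$ risk over $\mathcal G_d^\alpha$ is $O(n^{-\alpha/(2\alpha+2)})$. Fix $\alpha$ and let $d\to\infty$. If Assumption 6.2 holds, then $d\cdot r(\mathcal G_d^\alpha)$ stays bounded. If it fails, then $d\cdot r(\mathcal G_d^\alpha)\to\infty$.

The minimax upper bounds are standard and are included for comparison. For the lower bounds, we write $f(y)$ in the leading digits of a point and $y$ in its later digits. A generator simply draws $y$ first. By Theorem 3.1, a diffusion sampler must in effect commit to $f(y)$ and then find $y$. Appendix D contains the proofs.

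These are bounds on sample complexity: the estimator (2) is allowed unlimited computation.

## 7 Conclusion

The rate of diffusion modeling on a class is governed by the circuit complexity of generating its members from coarse to fine. Score matching nearly exhausts what the sampler can represent. Under exponential hardness assumptions, this is much less than what is statistically learnable, even for additive generators.

The constant $K$ has not been optimized and is not small. Theorem 5.2 thus identifies the part of $1/r$ that can grow with the dimension, but does not recover exact exponents such as the Besov one. The results concern the continuous-time stochastic sampler under the bound (1). They do not cover deterministic samplers or diffusion in a learned latent space.

## A Approximation of the generated distribution

### A.1 A change of variables

Put $v=e^{2(t-\underline T)}\sigma_t^2$ and $Z=e^{t-\underline T}\hat Y_{\overline T-t}$. During sampling, $v$ decreases from $\overline v>7$ to $\underline v<1$. In the clock $w=\overline v-v$,

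$$
dZ=b\,dw+dB_w,\qquad b(z,v)=e^{\underline T-t}s(e^{\underline T-t}z,t),\qquad |b|\le A\sqrt{d/v}. \tag{3}
$$

The process starts from $\mathcal N(0,e^{2(\overline T-\underline T)}I_d)$ and ends at $\hat Y$.

Let $\mathsf G_w$ be convolution with $\mathcal N(0,wI_d)$. For bounded $g$,

$$
\nabla\mathsf G_wg(z)=w^{-1/2}\,\mathbb E[\zeta\,g(z+\sqrt w\zeta)],\qquad |\nabla\mathsf G_wg|\le w^{-1/2}\|g\|_\infty. \tag{4}
$$

### A.2 A random formula for one transition

**Lemma A.1.** Let $P$ be the transition kernel, over a time $\Delta$, of Brownian motion with a measurable drift $|b|\le\Delta^{-1/2}$. Let $\rho$ be the power of two in $(\sqrt\Delta/2,\sqrt\Delta]$. Let $0<\eta<\frac12$ and $R=\lceil4\sqrt{\log(2d/\eta)}\rceil$. The function $\pi(z,z';\xi)$ of a random seed $\xi$ constructed below satisfies:

(a) $0\le\pi\le\eta^{-1}\rho^{-d}$, and $\pi=0$ unless $\|z'-z\|_\infty\le R\rho$.

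(b) The kernel $\tilde P(z,dz')=\mathbb E_\xi\pi(z,z';\xi)\,dz'$ obeys $\|\tilde P(z,\cdot)-P(z,\cdot)\|_1\le C\eta$ for all $z$.

*Proof.* Rescale to $\Delta=1$, and write $b_w$ for the drift at time $w$. Itô's formula gives

$$
P_{0,w}g=\mathsf G_wg+\int_0^wP_{0,w'}\big[b_{w'}\cdot\nabla\mathsf G_{w-w'}g\big]\,dw'
$$

for bounded continuous $g$. The identity extends to bounded measurable $g$ by (4) and dominated convergence. Iterate it. By (4), the remainder after $j$ iterations is at most $I_j\|g\|_\infty$, where $w_{j+1}=1$ and

$$
I_j=\int_{0<w_1<\dots<w_j<1}\prod_{i=1}^j(w_{i+1}-w_i)^{-1/2}\,dw=\frac{\Gamma(1/2)^j}{\Gamma(1+j/2)}\longrightarrow0 .
$$

Draw an order $j\ge0$ with probability $2^{-j-1}$. Draw times $w_1,\dots,w_j$ with density proportional to the integrand above. Let $X$ be a Brownian bridge from $z$ to $z'$, built from Gaussian seeds that do not depend on $z,z'$. Set

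$$
V=2^{j+1}I_j\prod_{i=1}^j b_{w_i}(X_{w_i})\cdot\frac{X_{w_{i+1}}-X_{w_i}}{\sqrt{w_{i+1}-w_i}} .
$$

If $z'\sim\mathcal N(z,I_d)$, then $X$ is a Brownian motion. Conditioning successively gives $\mathbb EV^2\le\sum_j2^{j+1}I_j^2\le C$. The series and (4) give $Pg(z)=\mathbb E[Vg(z')]$. Hence $h(z')=\mathbb E[V\mid z']\ge0$ is the density of $P(z,\cdot)$ relative to $\mathcal N(z,I_d)$, and $\mathbb Eh^2\le C$.

Let $\bar V$ average $\lceil\eta^{-2}\rceil$ copies of $V$ with independent seeds, which together form $\xi$. Let $V^*$ be the projection of $\bar V$ onto $[0,1/\eta]$. Then

$$
\mathbb E|V^*-h|\le\mathbb E|\bar V-h|+\mathbb E(h-1/\eta)_+\le C\eta .
$$

Define $\pi$ as $V^*$ times the Gaussian transition density, restricted to $\|z'-z\|_\infty\le R\rho$. This gives (a). The omitted region has Gaussian mass at most $2de^{-R^2/8}\le\eta^2$. Its $P(z,\cdot)$-mass is at most $C\eta$ by Cauchy–Schwarz, which gives (b). ∎

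### A.3 Proof of Theorem 3.1

Divide $[\underline v,\overline v]$ geometrically as $\overline v=v_0>\dots>v_N=\underline v$, where

$$
N=\lceil2dA^2\log(\overline v/\underline v)\rceil=\tilde O(1).
$$

Then $\log(v_k/v_{k+1})\in[1/(4dA^2),1/(2dA^2)]$. Thus $\Delta_k=v_k-v_{k+1}\le v_{k+1}/(dA^2)$, and Lemma A.1 applies to each step of (3).

Denote its objects by $P_k,\tilde P_k,\pi_k,\rho_k$, and put $\rho_N=\rho_{N-1}$. We have

$$
\rho_{k+1}\in\{\rho_k,\rho_k/2\},\qquad \sum_{i\ge k}\rho_i=\tilde O(\rho_k),\qquad 1/\rho_0=\tilde O(1). \tag{5}
$$

Take $J=\lceil\log_2(16\sqrt d/\varepsilon)\rceil$ and $\eta=\varepsilon/(C_1\sqrt d\,JN)$, with $C_1$ a large absolute constant. Put $H=\eta^{-1}(2R+2)^d$, which is moderate. Let $M$ be a sufficiently large moderate integer.

**Step 1: the mesh.** For $k<N$ and $i\le M$, draw independent points $U_{k,i}$ uniform on $[0,1)^d$ and independent seeds $\xi_{k,i}$. The cell $\rho_k(c+[0,1)^d)$, with $c\in\mathbb Z^d$, carries the nodes $z_{k,c,i}=\rho_k(c+U_{k,i})$.

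Starting from the initial Gaussian density $f_0$, define

$$
\omega_{k,c,i}=\frac{\rho_k^d}{M}f_k(z_{k,c,i}),\qquad
f_{k+1}(z')=\sum_{c,i}\omega_{k,c,i}\,\pi_k(z_{k,c,i},z';\xi_{k,i}).
$$

Then $\mathbb E[f_{k+1}\mid f_k]=f_k\tilde P_k$. Hence $\mathbb E\|f_k\|_1\le(1+C\eta)^N\le2$.

Write $\|f\|_{(k)}=\sum_c\rho_k^d\sup_{\text{cell }c}f$. Lemma A.1(a) gives

$$
\|f_{k+1}\|_{(k+1)}\le\|f_{k+1}\|_{(k)}\le H\sum_{c,i}\omega_{k,c,i}.
$$

Also $\|f_0\|_{(0)}\le2^d$, since $\rho_0$ is at most the initial standard deviation. Therefore $\mathbb E\|f_k\|_{(k)}\le2H$ for all $k$.

Given $f_k$, the contribution of a cell to $f_{k+1}$ is an average of $M$ i.i.d. functions. They are bounded by $\eta^{-1}\sup_{\text{cell}}f_k$ and supported in a fixed set of volume $(2R+1)^d\rho_k^d$. Bound the standard deviation pointwise, integrate, and sum over cells by the triangle inequality. This requires no independence between cells and yields

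$$
\mathbb E\|f_{k+1}-f_k\tilde P_k\|_1\le2H^2/\sqrt M\le\eta .
$$

Let $\mu_k$ be the true density of $Z$ at $v_k$. Each $P_k$ contracts $L^1$, so Lemma A.1(b) gives

$$
\mathbb E\|f_k-\mu_k\|_1\le CN\eta. \tag{6}
$$

By (5), the values of $f_k$ on a box of side $\tilde O(\rho_k)$ depend only on the nodes of each earlier step $k'$ within distance $\tilde O(\rho_{k'})$ of that box. There are $\Lambda^{O(d)}M$ such nodes per step. Computing their weights in increasing order of $k'$ takes moderately many evaluations of the $\pi_{k'}$.

**Step 2: masses of cubes.** Fix a level $1\le j\le J$, with side $h=2^{2-j}$. For each cube $D$ of this level we construct an estimate $\hat\mu(D)\ge0$ of $\mu_N(D)$.

*Suppose $h\le\rho_N$.* Let $\hat\mu(D)$ be $h^d$ times the average of $f_N$ over $M$ uniform points in $D$. Use one fresh pattern of points for all $D$. The cubes refine the cells of step $N$. The expected Monte Carlo error, summed over $D$, is therefore at most $\mathbb E\|f_N\|_{(N)}/\sqrt M\le\eta$.

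*Suppose $h>\rho_N$.* Let $k$ be the first index with $\rho_k\le h$. By (5), $h=\tilde O(\rho_k)$. Move each node of step $k$ through the remaining steps by rejection sampling, as follows.

At step $k'$ and position $z$, propose a uniform $z'$ with $\|z'-z\|_\infty\le R\rho_{k'}$ and draw a fresh seed $\xi$. Accept with probability $\eta\rho_{k'}^d\pi_{k'}(z,z';\xi)$. Each trial succeeds with probability at least $1/(2H)$. After $\lceil2H\log(1/\eta)\rceil$ failures, stay at $z$. The resulting transition is within $C\eta$ of $P_{k'}$ in $L^1$.

The randomness used here is independent for different $i$, and shared between cells. Let $\hat\mu(D)$ be the total weight $\omega_{k,c,i}$ of the nodes that end in $D$.

A node travels at most $\tilde O(\rho_k)$. Thus each cell reaches $\Lambda^{O(d)}$ cubes, and each cube is reached from $\Lambda^{O(d)}$ cells. The variance argument of Step 1 bounds the expected total Monte Carlo error by $\Lambda^{O(d)}H/\sqrt M\le\eta$.

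In both cases, $\hat\mu(D)$ takes moderately many evaluations of the $\pi_k$. To account for the reset, add the constant $\mu_N(\Omega^c)$ to the cube containing $0$. With $Q=Q_{s_\phi}$, (6) now gives

$$
\mathbb E\sum_{j=1}^J\ \sum_{D\text{ of level }j}|\hat\mu(D)-Q(D)|\le CJN\eta. \tag{7}
$$

**Step 3: a deterministic circuit.** There are moderately many random seeds, shared by all cubes. Each of the following events has probability at least $3/4$.

1. The sum in (7) is at most four times its bound.
2. All orders and Gaussian seeds in Lemma A.1 are $\tilde O(1)$, and all time gaps are at least $e^{-\tilde O(1)}$.
3. Every discontinuous decision, for every cube, has a margin of at least $e^{-\tilde O(1)}$.

The first two follow from Markov's inequality and a union bound. For the third, the decisions are roundings of arguments passed to $\phi$, tests of membership in boxes, and acceptance tests. In total they compare $e^{\tilde O(1)}$ variables with $e^{\tilde O(1)}$ thresholds. Each variable contains an independent uniform, Gaussian or Beta component, whose scale is at least $e^{-\tilde O(1)}$ outside an event of small probability. For the endpoint of a moving node, apply this to its starting point and to every proposal. A union bound gives the margin.

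Fix seeds in all three events and store them in the circuit. With $\tilde O(1)$ bits of working precision, every decision is reproduced, and every $\hat\mu(D)$ is obtained within $\eta2^{-dJ}$. The computation uses moderately many arithmetic operations and evaluations of $\phi$. Its circuit has size $\preceq1+|\phi|$.

**Step 4: normalization.** Give the children $D'$ of a cube $D$ probabilities proportional to $\hat\mu(D')$, or arbitrary probabilities if these all vanish. The total variation error of this conditional law, multiplied by $Q(D)$, is at most $\sum_{D'}|\hat\mu(D')-Q(D')|$. Round the probabilities with error $\eta$.

Coupling level by level, the model and $Q$ select different cubes of level $J$ with probability at most $CJN\eta$. Their $W_1$ distance is therefore at most $4\sqrt d\,(CJN\eta+2^{-J})\le\varepsilon$. ∎

## B Generalization of the score network

We repeatedly use $\int_{\underline T}^{\overline T}\sigma_t^{-2}dt=\tilde O(1)$. For $q$ on $\Omega$, convexity and Pinsker's inequality also give

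$$
\mathrm{TV}(q_{\overline T},\mathcal N(0,I_d))\le C\sqrt d\,e^{-\overline T}. \tag{8}
$$

### B.1 Approximation of the score

**Lemma B.1.** Suppose that Assumption 2.3 holds.

(a) Let $q$ be a model with $G$ gates, depth $\tilde O(1)$, and probabilities of $\tilde O(1)$ bits. Some network with $|\phi|\preceq G$ satisfies $\mathcal E_q(s_\phi)=\tilde O(\varepsilon^2)$.

(b) For $q=P_n$, the same error is achieved with $|\phi|=\tilde O(n)$.

*Proof.* Let $\gamma_t$ be the density of $\mathcal N(0,\sigma_t^2I_d)$. Write $u=\sigma_t\nabla\log q_t=F/q_t$, where

$$
q_t(x)=\int\gamma_t(x-m_ty)\,q(dy),\qquad
F(x)=-\int\frac{x-m_ty}{\sigma_t}\,\gamma_t(x-m_ty)\,q(dy).
$$

Since $u$ is a conditional expectation of $-\zeta$, Jensen's inequality gives $\mathbb E_{q_t}|u-\mathrm{clip}_Au|^2\le2de^{-A^2/2}\le2d\varepsilon^2$. The set $\|x\|_\infty>A+2$ has $q_t$-mass at most $2d\varepsilon^2$. It therefore suffices to approximate $\mathrm{clip}_Au$ on $\|x\|_\infty\le A+2$.

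For any nonzero finite measure on $\Omega$ in place of $q$, the ratio $F/q_t$ is a weighted average of $(m_ty-x)/\sigma_t$. Differentiating the logarithms of the weights shows that, on this box, each coordinate is Lipschitz in $(x,t)$ with constant $O(dA^3\underline T^{-5/2})$. Rounding $(x,t)$ thus changes each coordinate by $O(\varepsilon)$. For (b), evaluate this average of $n$ terms with $\tilde O(1)$ bits, after subtracting the largest exponent.

For (a), use the rounded time to select a level whose side is within a constant factor of $\min(\sigma_t/m_t,4)$. For each cube $D$ of this level, draw $M$ points from $q(\cdot\mid D)$ by descending the model. Use the same seeds for all cubes, and give each point the weight $q(D)/M$.

Given the rounded input, retain $(CA)^d$ nearby cubes, including all those that meet $\{y:\|x-m_ty\|_\infty\le A\sigma_t\}$. Let $\tilde q$ and $\tilde F$ be the corresponding finite sums approximating $q_t$ and $F$.

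The function $\sup_{y\in D}\gamma_t(x-m_ty)$ has integral at most $C^d$. The same holds with an extra factor $|x_l-m_ty_l|/\sigma_t$. The omitted terms are Gaussian tails beyond $A$. Summing the standard deviations over cubes gives, for each $t$ and each coordinate $l$,

$$
\mathbb E\|\tilde q-q_t\|_1+\mathbb E\|\tilde F_l-F_l\|_1\le C^d/\sqrt M+\tilde O(\varepsilon^2),
$$

where the norms are taken over the box. Choose $M=\lceil C^{2d}\varepsilon^{-4}\rceil$.

With the convention $0/0=0$, the identity $\tilde q\,\mathrm{clip}_A(\tilde F_l/\tilde q)=\mathrm{clip}_{A\tilde q}(\tilde F_l)$ gives

$$
q_t\,\big|\mathrm{clip}_A(\tilde F_l/\tilde q)-\mathrm{clip}_A(F_l/q_t)\big|\le|\tilde F_l-F_l|+2A|\tilde q-q_t|.
$$

The clipped difference is at most $2A$, so its expected square is $\tilde O(\varepsilon^2)$. Integrate against $\sigma_t^{-2}dt$ and fix seeds that achieve the expectation.

The masses $q(D)$ and the sampled points take moderately many calls to the model. Every nonzero retained term of $\tilde q$ is at least $e^{-\tilde O(1)}$, so $\tilde O(1)$ bits suffice for the ratio. Converting the circuit into a network proves (a). ∎

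### B.2 An $L^1$ score error controls the output

For a field $h$, write $\|h\|_q=\int_{\underline T}^{\overline T}\mathbb E_{q_t}\|h(\cdot,t)\|_{\ell^1}\,dt$. Write $s_q=\nabla\log q_t$.

**Lemma B.2.** Let $\|s(\cdot,t)\|_\infty\le A/\sigma_t$. For $p$ on $[-1,1]^d$ and $q$ on $\Omega$,

$$
W_1(p,Q_s)\le\tilde O\Big(W_1(p,q)+\|s-s_q\|_q+\sqrt{\underline T}+e^{-\overline T}\Big).
$$

*Proof.* If $y\in[-1,1]^d$, the reset version of any point $z$ is within $3\sqrt d\min(|z-y|,1)$ of $y$. By Kantorovich duality, it suffices to bound $|\mathbb Ef(\hat Y)-\int f\,dp|$ for $1$-Lipschitz $f$ with values in $[0,1]$.

We may assume that $f$ and the drift $b$ in (3) are smooth with bounded derivatives. To see this for the drift, mollify $\sqrt v\,b$, which preserves its bound. The output laws converge by Girsanov's theorem, and $\|s-s_q\|_q$ converges by dominated convergence.

Let $\psi_v(z)$ be the expectation of $f(\hat Y)$ given that $Z=z$ at level $v$. It solves

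$$
\partial_v\psi=\tfrac12\operatorname{div}\nabla\psi+b\cdot\nabla\psi,\qquad\psi_{\underline v}=f .
$$

By (3), $0\le\psi_v\le1$ and $\|\psi_v-f\|_\infty\le3A\sqrt{dv}$.

Set $E=\sup_v(1+\sqrt v)\|\nabla\psi_v\|_\infty$, which is finite. Put $\theta=\min\{v-\underline v,\ v/(64dA^2)\}$. Duhamel's formula reads

$$
\psi_v=\mathsf G_\theta\psi_{v-\theta}+\int_0^\theta\mathsf G_w(b\cdot\nabla\psi)_{v-w}\,dw .
$$

By (4), the gradient of the integral is at most

$$
2\sqrt\theta\cdot A\sqrt{2d/v}\cdot\frac{\sqrt2E}{1+\sqrt v}\le\frac{E}{2(1+\sqrt v)} .
$$

If $\theta=v-\underline v$, then $v<2$ and the first term is $1$-Lipschitz. Otherwise, its gradient is at most

$$
\min\big\{1+3A\sqrt{dv/\theta},\ \theta^{-1/2}\big\}\le\frac{CdA^2}{1+\sqrt v}.
$$

Hence $E\le CdA^2+E/2$, and so $E\le CdA^2$.

Let $\nu_v$ be the density of $e^{-\underline T}X+\sqrt v\,\zeta$, with $X\sim q$. It solves the heat equation, so integration by parts gives

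$$
\frac d{dv}\int\psi_v\,\nu_v=\int\nabla\psi_v\cdot(b-\nabla\log\nu_v)\,\nu_v .
$$

In the original variables, $|b-\nabla\log\nu_v|\,dv=2e^{t-\underline T}|s-s_q|\,dt$. Moreover, $e^{t-\underline T}\le1+\sqrt v$. Integrating in $v$ and using (8), we obtain

$$
\Big|\mathbb Ef(\hat Y)-\int f\,q_{\underline T}\Big|\le2E\|s-s_q\|_q+C\sqrt d\,e^{-\overline T}.
$$

Finally, $W_1(q_{\underline T},p)\le C\sqrt{d\,\underline T}+W_1(p,q)$. ∎

### B.3 Proof of Theorem 4.1

Fix a model $q$ with at most $G$ gates. Cut its depth and the lengths of its probabilities to $\tilde O(1)$. This moves $q$ by at most $\varepsilon$ in $W_1$ and adds moderately many gates. Lemma B.1 and Cauchy–Schwarz then give a network $\phi^\circ$ of size $\preceq G$ whose score $s^\circ$ satisfies $\|s^\circ-s_q\|_q=\tilde O(\varepsilon)$.

**Step 1: a competitor.** Write $\hat s=s_{\hat\phi}$. A network of size $\tilde O(1)$ computes an $\ell$-bit number $\tau(t)\in[\varepsilon\sigma_t/2,\varepsilon\sigma_t]$. Define

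$$
\phi'=\mathrm{clip}_A\hat\phi-\mathrm{clip}_{\tau(t)}\big(\mathrm{clip}_A\hat\phi-\mathrm{clip}_A\phi^\circ\big).
$$

Each coordinate of $\phi'$ lies in $[-A,A]$. Its score is therefore $s'=\hat s-h$, where $h=\mathrm{clip}_{\tau(t)/\sigma_t}(\hat s-s^\circ)$. Checking each coordinate gives

$$
\|h\|_\infty\le\varepsilon,\qquad 2h\cdot(\hat s-s^\circ)\ge\varepsilon\|\hat s-s^\circ\|_{\ell^1}-d\varepsilon^2. \tag{9}
$$

The network $\phi'$ uses one copy of $\hat\phi$. Hence $|\phi'|\le|\hat\phi|+S_1$, where $S_1\preceq G$ can be chosen to depend only on $G,\varepsilon,d,\Lambda$. Take $\kappa=\varepsilon^2/S_1$. Optimality of $\hat\phi$ gives

$$
L_{P_n}(\hat s)-L_{P_n}(s')\le\varepsilon^2. \tag{10}
$$

**Step 2: from the sample to $p$.** The loss of a score (1) at any single data point is $\tilde O(1)$. Comparing $\hat\phi$ with the zero network shows that both $\hat\phi$ and $\phi'$ have size at most $S_2=\tilde O(S_1/\varepsilon^2)$.

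Let $\Gamma=\max_{|\phi|\le S_2}|L_{P_n}(s_\phi)-L_p(s_\phi)|$. The maximum is over $e^{\tilde O(S_2)}$ functions. Hoeffding's inequality and the assumption on $n$ give

$$
\mathbb E\,\Gamma\le\tilde O\big(\sqrt{S_2/n}\big)\le\varepsilon^2 .
$$

**Step 3: from $p$ to $q$.** The difference between the losses of $\hat s$ and $s'$ at a point $y$ equals

$$
\int_{\underline T}^{\overline T}\!\!\int h(x,t)\cdot\Big(\hat s+s'+\frac{2(x-m_ty)}{\sigma_t^2}\Big)\gamma_t(x-m_ty)\,dx\,dt .
$$

Differentiating in $y$ does not differentiate the networks. By (1) and (9), the gradient is at most $\tilde O(\varepsilon)\int\sigma_t^{-2}dt=\tilde O(\varepsilon)$. With (10), this gives

$$
L_q(\hat s)-L_q(s')\le\varepsilon^2+2\Gamma+\tilde O(\varepsilon)\,W_1(p,q).
$$

**Step 4: the $L^1$ error.** On the other hand, (9) gives

$$
\begin{aligned}
L_q(\hat s)-L_q(s')&=\int_{\underline T}^{\overline T}\mathbb E_{q_t}\big[2h\cdot(\hat s-s_q)-|h|^2\big]\,dt\\
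&\ge\varepsilon\|\hat s-s^\circ\|_q-2\varepsilon\|s^\circ-s_q\|_q-2d\,\overline T\varepsilon^2 .
\end{aligned}
$$

Combine the last two displays, divide by $\varepsilon$, and take expectations. This yields $\mathbb E\|\hat s-s_q\|_q=\tilde O(\varepsilon+W_1(p,q))$. Lemma B.2 completes the proof. ∎

## C Estimation error analysis

### C.1 Proof of Theorem 5.1

Let $\phi_0$ be the network of Lemma B.1(b). If $|\hat\phi|\le|\phi_0|=\tilde O(n)$, apply Theorem 3.1.

Otherwise, $\phi_0$ is feasible in (2) and has no larger penalty than $\hat\phi$. Therefore

$$
\mathcal E_{P_n}(s_{\hat\phi})\le\mathcal E_{P_n}(s_{\phi_0})=\tilde O(\varepsilon^2).
$$

We use the standard Girsanov bound (Chen et al., 2023; Oko et al., 2023, Proposition D.1). Combined with Pinsker's inequality, it states that

$$
\mathrm{TV}\big(\mathrm{Law}(\hat Y),q_{\underline T}\big)\le\sqrt{\mathcal E_q(s)/2}+\mathrm{TV}\big(q_{\overline T},\mathcal N(0,I_d)\big).
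$$

Apply it with $q=P_n$ to both networks, and use (8). Their output laws are within $\tilde O(\varepsilon)$ of each other in total variation, and hence in $W_1$. Now apply Theorem 3.1 to $\phi_0$. ∎

### C.2 Proof of Theorem 5.2

Write $a=a(\mathcal P)$, and let $K_0$ be a constant valid in Theorems 3.1, 4.1 and 5.1.

Take $\varepsilon=n^{-1/(a+K_0+2)}$, $G=\varepsilon^{-a-1}$ and $\underline T=n^{-2}$. Choose $A,\ell,\overline T$ polylogarithmic and satisfying Assumption 2.3 at $1/n$. For large $n$, every $p\in\mathcal P$ has $\mathsf C(p,\varepsilon)\le G$, and Theorem 4.1 applies. The risk is at most $n^{o(1)}\varepsilon$. Thus $1/r(\mathcal P)\le a+K_0+2$.

Conversely, suppose that (2) achieves the rate $n^{-r}$ with $0<r\le1$, and put $\varepsilon=n^{-r}$. For each $p\in\mathcal P$, some sample gives $W_1(p,\hat p)=O(\varepsilon)$. Theorem 5.1 then yields

$$
\sup_{p\in\mathcal P}\mathsf C(p,n^{-r+o(1)})\le n^{1+K_0r+o(1)} .
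$$

Hence $a\le1/r+K_0$. Letting $r$ increase to $\min\{r(\mathcal P),1\}$ gives $a\le1/r(\mathcal P)+K_0+1$.

For an arbitrary training method, use Theorem 3.1 in place of Theorem 5.1. The right side above becomes $n^{\lambda+K_0r+o(1)}$. ∎

## D Error analysis with structured generators

In this section, multiplicative constants and the degrees of polynomials in $m$ may depend on $d,k,\alpha,\beta$. Exponents written as $\varepsilon^{-K}$ remain absolute.

### D.1 Minimax upper bounds

We use the minimum distance argument of Yatracos (1985), as in Chae (2022). Let $p_1,\dots,p_N$ be an $\varepsilon$-net of the class in $W_1$. For each pair, choose an optimal $1$-Lipschitz potential $f_{ij}$ vanishing at $0$. Return the $p_l$ that minimizes $\max_{i,j}|\int f_{ij}\,d(p_l-P_n)|$. Its error is at most

$$
3\varepsilon+2\max_{i,j}\Big|\int f_{ij}\,d(p-P_n)\Big|,
$$

whose expectation is $O(\varepsilon+\sqrt{\log N/n})$.

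A uniform net of generators is a $W_1$ net of their laws. The classical entropy bound for $C^\beta$ balls gives $\log N=O(\varepsilon^{-k/\beta})$ for $\mathcal A_d^{k,\beta}$. Counting networks gives $\log N=O(\varepsilon^{-2/\alpha})$ for $\mathcal G_d^\alpha$. Optimizing $\varepsilon$ proves both upper bounds.

### D.2 A coarse-to-fine model inverts

Let $R=2^{\lceil m/d\rceil}$ and $\mathcal Y=\{0,\dots,R-1\}^d$. We regard $y\in\mathcal Y$ as $m$ bits followed by unused bits. Let $F:\mathcal Y\to\mathbb Z^d$, and let $h$ be a power of two with $hR(\|F\|_\infty+1)\le1$. Put

$$
x(y)=h\big(RF(y)+y+\tfrac12\mathbf 1\big)\in[-1,1]^d .
$$

This point is the center of a dyadic cube of side $h$, which determines $y$. The enclosing cube of side $hR$ has index $F(y)$.

**Lemma D.1.** Let $y$ be uniform on $\mathcal Y$, and suppose that $\mathrm{TV}(p,\mathrm{Law}\,x(y))\le\eta/8$. Then $F$ can be inverted with failure probability less than $\eta$ by a circuit of size $\mathsf C(p,\eta h/16)\cdot\mathrm{polylog}(1/(\eta h))$.

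*Proof.* Let $q$ be a smallest model with $W_1(p,q)\le\eta h/16$. Leaving a cube of side $h$ from its center requires moving at least $h/2$. By Markov's inequality, the laws of the cube of side $h$ under $q$ and under $x(y)$ differ by at most $\eta/4$ in total variation. The same holds for the cube of side $hR$.

Given $F(y)$, start in the cube of side $hR$ with this index, and descend the model to side $h$. The resulting law is within $\eta/4$ of the law under $q$. It is therefore within $\eta/2$ of the law under $x(y)$.

Thus, with probability at least $1-\eta/2$, the final cube is centered at some $x(y')$. It lies in the starting cube, so $F(y')=F(y)$. Output $y'$. Rounding the probabilities costs less than $\eta/4$, and the random bits can be fixed by averaging. ∎

### D.3 Proof of Theorem 6.3

Let $f$ be as in Assumption 6.1, with $m$ large. Its coefficients are smaller than $R^{2d}$ in absolute value. Expanding them in signed digits to base $R^2$ gives

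$$
f=\sum_{l=0}^{d-1}R^{2l}F_l,
$$

where each $F_l$ is an integer polynomial of degree at most $k$. The absolute values of the coefficients of $F_l$ sum to at most $(m+1)^kR^2$.

The value $f(y)$ determines $F_0(y)$ modulo $R^2$. Together with $F_0(y)$, it determines $F_1(y)$ modulo $R^2$, and so on. Hence there are only $\mathrm{poly}(m)$ candidates for $F(y)=(F_0(y),\dots,F_{d-1}(y))$. By trying all of them, an inverter for $F$ yields an inverter for $f$ that is larger by a factor $\mathrm{poly}(m)$.

Take $h=R^{-\beta-4}$. Each monomial involves at most $k$ coordinates of $y$. Therefore $x(y)=\sum_{|I|=k}x_I(y_I)$, with $|x_I|\le hR^3\mathrm{poly}(m)$.

Fix a smooth function $\chi$ with values in $[0,1]$ and support in $(0,1)$, equal to $1$ on a set of measure $1-1/(16d)$. Define

$$
g_I(u_I)=\sum_{y_I}x_I(y_I)\prod_{i\in I}\chi(Ru_i-y_i),\qquad g=\sum_Ig_I .
$$

The summands of $g_I$ have disjoint supports. Hence $\|g_I\|_{C^\beta}\le hR^{\beta+3}\mathrm{poly}(m)$, which tends to $0$. For large $m$, the law $p$ of $g(U)$ thus belongs to $\mathcal A_d^{k,\beta}$.

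We have $g(U)=x(\lfloor RU\rfloor)$ with probability at least $15/16$. Lemma D.1 with $\eta=1/2$ and Assumption 6.1 give

$$
\mathsf C(p,R^{-\beta-4}/32)\ge2^{\delta m}/\mathrm{poly}(m).
$$

Since $R\le2^{m/d+1}$, we conclude that $a(\mathcal A_d^{k,\beta})\ge\delta d/(\beta+4)$. Theorem 5.2 gives the bound on $r$. ∎

### D.4 Proof of Theorem 6.4

**Suppose that Assumption 6.2 holds.** Apply it with $\gamma=1/d$. Split the output of $f$ into $d$ blocks to obtain $F:\mathcal Y\to\mathcal Y$. Take $h=R^{-2\alpha-3}$ and $\eta=1/R$.

Let $\chi$ be a trapezoid on $[0,1]$, extended by zero, with slopes $O(R)$ and equal to $1$ outside a set of measure at most $\eta/(8d)$. Set

$$
g(u)=\sum_{y\in\mathcal Y}x(y)\prod_{i=1}^d\chi(Ru_i-y_i).
$$

For large $m$, we have $\sup|g|=O(hR^2)\le R^{-2\alpha}$ and $\mathrm{Lip}(g)=O(hR^4)\le1$.

If $\varepsilon\ge R^{-2\alpha}$, the zero network approximates $g$ within $\varepsilon$. Otherwise, $g$ can be evaluated within $\varepsilon$ using one call to $f$. The size and precision needed are $O(R)+\mathrm{polylog}(1/\varepsilon)\le\varepsilon^{-1/\alpha}$. So the law $p$ of $g(U)$ belongs to $\mathcal G_d^\alpha$.

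Since $\eta\le2^{-\gamma m}$, Lemma D.1 gives

$$
\mathsf C(p,R^{-2\alpha-4}/16)\ge2^{\delta m}/\mathrm{poly}(m).
$$

Thus $a(\mathcal G_d^\alpha)\ge\delta d/(2\alpha+4)$, and $d\cdot r(\mathcal G_d^\alpha)$ stays bounded by Theorem 5.2.

**Suppose that Assumption 6.2 fails.** Fix $\delta>0$. There is a $\gamma>0$ such that, for all large $m$, every map $\{0,1\}^m\to\{0,1\}^m$ of circuit size $2^{\gamma m}$ has an inverter of size $2^{\delta m}$ with failure probability less than $2^{-\gamma m}$. We show that, for all large $d$,

$$
a(\mathcal G_d^\alpha)\le8\delta d+K. \tag{11}
$$

As $\delta$ is arbitrary, Theorem 5.2 then gives $1/r(\mathcal G_d^\alpha)=o(d)$.

Let $p\in\mathcal G_d^\alpha$, let $\varepsilon$ be small, and put $J=\lceil\log_2(1/\varepsilon)\rceil$. Discretize the input and output of the generator. This gives a circuit of size $O(\varepsilon^{-K})$ that maps a uniform $y\in\{0,1\}^{dJ}$ to a cube of level $J$. The law of its center is within $O(\varepsilon)$ of $p$. Let $D_j(y)$ be the ancestor of this cube at level $j$.

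Put $L=2dJ$. Let $\mathsf h$ be a uniform affine map of the field with $2^L$ elements, and let $\mathsf h_i$ denote its first $i$ output bits. Consider

$$
f(y,j,i,\mathsf h)=\big(D_j(y),j,i,\mathsf h,\mathsf h_i(y)\big),\qquad 0\le j<J,\quad 1\le i\le L.
$$

Encode $(j,i)$ so that each pair has probability at least $1/(4JL)$. Pad the input and output to $m=8dJ$ bits. For large $d$, the circuit size of $f$ is at most $2^{\gamma m}$, so an inverter exists.

Fix $j$ and a cube $D$ with nonempty fiber $Y_D=\{y:D_j(y)=D\}$. Let $e_{D,i}$ be the failure probability of the inverter given $j,D,i$. Put $\eta=\varepsilon^2$. For large $d$,

$$
\mathbb E_D\sum_ie_{D,i}\le4JL\,2^{-\gamma m}\le\eta. \tag{12}
$$

A *trial at length $i$* draws $\mathsf h$ and a uniform string $w\in\{0,1\}^i$. It calls the inverter on $(D,j,i,\mathsf h,w)$ and checks the answer. It returns a given $y\in Y_D$ with probability $2^{-i}\theta_y$. Here $\theta_y\le1$ is the probability that the inverter returns $y$ when $w=\mathsf h_i(y)$.

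Let $i_D=\lceil\log_2(|Y_D|/\eta)\rceil\le L$. For $i\ge i_D$, another element of $Y_D$ shares the hash of $y$ with probability at most $\eta$. The average of $\theta_y$ over $Y_D$ is therefore at least $1-\eta-e_{D,i}$. Since $\theta_y\le1$, the output of a successful trial is within $\eta+e_{D,i}$ of the uniform law on $Y_D$. If $\eta+e_{D,i_D}\le\frac12$, a trial at length $i_D$ succeeds with probability at least $\eta/4$.

Run $\lceil\eta^{-2}\rceil$ trials at each of the lengths $L,L-1,\dots,1$, and return the first success. By the preceding paragraph, the result is within $O(\eta+\sum_ie_{D,i})$ of uniform on $Y_D$. Applying $D_{j+1}$ samples a child of $D$. If all trials fail, return any child. By (12), the average total variation error is $O(\eta)$.

Finally, define the probabilities of the children as their frequencies over $2^{4J}$ independent runs. Fix seeds that achieve the expected error summed over levels. Each level contributes $O(\varepsilon^2)$ on average, so the resulting model is within $O(\varepsilon+J\varepsilon^2)=O(\varepsilon)$ of $p$. Its size is $O(2^{\delta m}\varepsilon^{-K})=O(\varepsilon^{-8\delta d-K})$, which proves (11). ∎
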